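\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SINR}{\mathrm{SINR}}
\DeclareMathOperator{\av}{av}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Approximate Separation Theorem for Multi-hop\\ CDMA Networks with Many Weak Interferers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximum Differential Backlog (MDB) policy is throughput optimal among schemes that decode on every link, treat interference as noise, and route packets. We compare it with arbitrary codes, in which nodes may relay, feed back, cooperate and cancel interference. The setting is a despread CDMA network with $L$ links and average power constraints, whose degrees, signal-to-noise ratios, total interference and per-node delivery rates are bounded. Each interferer contributes at most $\delta$ times the noise power, through a Gaussian coefficient that is redrawn for every symbol and then revealed only to the receiver. We show that every achievable rate vector is also achievable over noiseless wires, with capacities obtained by power control and treating interference as noise, if a coordinator who knows the messages may broadcast $O(\delta^{1/20}L)$ nats per symbol. For traffic to a common set of gateways, the Shannon capacity region and the MDB stability region therefore differ by $O(\delta^{1/20}L)$ in total rate. The cut-set bound can be loose by order $L$ in the same networks.
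\end{abstract}

\section{Introduction}

The control of multi-hop wireless networks is usually studied in layers. The physical layer turns a choice of powers into link capacities, and the network layer routes packets within those capacities. In this architecture, the Maximum Differential Backlog (MDB) policy of Tassiulas and Ephremides~\cite{TE92,NMR05} supports every load in the interior of the stability region. Xi and Yeh~\cite{XY06} give a distributed implementation for CDMA networks at high signal-to-interference-plus-noise ratio (SINR), and show that it tolerates the convergence time of its power control.

These guarantees take for granted that interference is treated as Gaussian noise. Yet the interference consists of signals which the nodes themselves produce, and the network gives them a means of describing those signals to each other. Relays can subtract signals they know~\cite{XK04}, feedback can give unbounded gains~\cite{ST11}, and cooperation can change the scaling of throughput~\cite{OLT07}. It is therefore unclear how far a throughput optimal policy is from the Shannon limit. Two lines of research bear on this question.

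The first finds conditions under which interference should be treated as noise. This achieves the sum capacity of sufficiently weak Gaussian interference channels~\cite{SKC08,AV09,MK09}, and of discrete channels near a regular product channel~\cite{QFC26}. Under the condition of Geng et al.~\cite{GNAJ15}, it achieves the whole capacity region within a constant gap. These converses concern a single hop with independent transmitters. They do not apply once a node may transmit a function of what it has heard.

The second line allows arbitrary relaying. For multicast traffic, the cut-set bound is achievable within a gap proportional to the number of nodes~\cite{ADT11,LKEC11}, and a gap of that order is unavoidable in general~\cite{WO18}. This is as large as the entire cost of interference in the networks considered here. Koetter, Effros and M\'edard~\cite{KEM} prove that independent point-to-point channels can be replaced by wires of equal capacity. For interfering links they obtain upper and lower models, which in general do not coincide. Lozano, Heath and Andrews~\cite{LHA13} derive limits on cooperation from the receivers' ignorance of the channel. In our model, every receiver learns its own channel exactly.

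In this paper, we prove a converse for arbitrary interactive codes when the interference comes from many individually weak sources. We use the despread CDMA channel with bounded degrees and gains, and with independent Gaussian cross coefficients that only the receiver observes. Our first result replaces such a network by wires whose capacities are given by the usual SINR formula, together with a coordinator whose broadcast rate is a vanishing fraction of the number of links. Our second result concerns traffic bound for a common set of gateways. There, the Shannon capacity region and the MDB stability region agree up to a vanishing rate per link, at every fixed SINR level. At high SINR this carries over to the convex region used in~\cite{XY06}, up to a factor that tends to one. To our knowledge, no earlier converse identifies this stability region with the capacity of a multi-hop network in which interference is not negligible.

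The error is measured in total rate. The results are thus informative when throughput is proportional to the size of the network, as in a mesh with a positive density of gateways. They are asymptotic, and we have not optimized the exponent.

The proof borrows several ideas. We remove the predictable part of the signals by the pinning method of Montanari~\cite{Mon08} and Raghavendra and Tan~\cite{RT12}. We then use the principle, central to the work of Chakrabarti and Regev on communication complexity~\cite{CR12}, that a short description of a Gaussian vector cannot be informative in many nearly orthogonal directions. Our main step produces such directions by resampling the whole history of the network, given what one node has seen. The final emulation combines the sampling bound of~\cite{YAG13} with the trade between success probability and side information studied in~\cite{KK19}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the separation theorem and derives its consequences for the MDB policy. Section~\ref{sec:proof} proves the theorem, with two estimates deferred to the Appendix. Section~\ref{sec:examples} gives examples.

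\section{Network Model and Throughput Optimal Control}\label{sec:model}

\subsection{Model of Multi-hop CDMA Networks}

Let $(\mathcal N,\mathcal E)$ be a directed graph without loops or isolated nodes, and let $L=|\mathcal E|$. Write $\mathcal O(i)$ and $\mathcal I(i)$ for the sets of links leaving and entering node $i$. At symbol time $t$, link $l$ has a real input $X_l(t)$ and the despread output
\begin{equation}\label{eq:channel}
Y_l(t)=g_lX_l(t)+\sum_{k}\sqrt{f_{lk}}\,\xi_{lk}(t)X_k(t)+Z_l(t).
\end{equation}
The constants $g_l$ and $f_{lk}\ge0$ are known to all nodes, and $f_{ll}=0$. The variables $\xi_{lk}(t)$ and $Z_l(t)$ are independent standard Gaussians. The former model fast fading of the cross links, or the cross-correlations of random spreading waveforms. At the end of symbol $t$, the receiver of $l$ learns $Y_l(t)$ and the entire vector $\xi_l(t)=(\xi_{lk}(t))_k$. We assume throughout that, for all nodes and links,
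\begin{equation}\label{eq:bounds}
|\mathcal O(i)|,|\mathcal I(i)|\le\Delta,\qquad g_l^2\le G,\qquad
\sum_k f_{lk}\le\Gamma,\qquad \sum_l f_{lk}\le\Gamma,\qquad f_{lk}\le\delta .
\end{equation}
We regard $\Delta,G,\Gamma$ as fixed and $\delta>0$ as small.

Every node has unit power budget. Define
\[
\Pi=\Big\{\bs P\ge\bs 0:\sum_{k\in\mathcal O(i)}P_k\le1\ \text{ for all } i\Big\},\qquad
\SINR_l(\bs P)=\frac{g_l^2P_l}{1+\sum_kf_{lk}P_k}.
\]
To recover the SINR of~\cite{XY06}, let $K$ be the processing gain and $h_{mj}$ the path gains, normalized by power budget and noise. For $l=(i,j)$, take $g_l^2=Kh_{ij}$. Take $f_{lk}=h_{mj}$ if $k$ leaves $m\ne i$, and $f_{lk}=\theta_ih_{ij}$ if $k\neq l$ leaves $i$, where $\theta_i\in[0,1]$ is the self-interference factor. If $Kh_{mj}\le G$ for all $m,j$, then $\delta=G/K$. Order $K$ links may interfere at each receiver, so the total interference does not vanish. This is the usual large-system scaling of CDMA~\cite{TH99}. Our results concern the channel~\eqref{eq:channel}, and do not cover processing before despreading.

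\subsection{Codes and Capacity Region}

There are finitely many sessions. Session $s$ has a source node, a set of destination nodes not containing the source, and a message $W_s$. The messages are independent and uniform. Let $W^i$ denote the messages originating at $i$.

A \emph{code of length $T$} makes each $X_k(t)$, $k\in\mathcal O(i)$, an arbitrary measurable function of $W^i$ and of everything node $i$ has learned before time $t$, subject to
\[
\frac1T\sum_{t=1}^T\sum_{k\in\mathcal O(i)}\E X_k(t)^2\le1 .
\]
The final \emph{view} of node $i$ is $V_i=(W^i,\xi^i,Y^i)$, where $\xi^i$ and $Y^i$ collect $\xi_l(t)$ and $Y_l(t)$ over $l\in\mathcal I(i)$ and all $t$. From its view, the node computes a \emph{report} $M_i$ with at most $e^{\beta T}$ possible values. Each message is estimated from the reports of its destinations.

We fix $\beta>\frac\Delta2\log(1+G+\Gamma)$, with natural logarithms. This exceeds the rate at which a node can receive information. Reports therefore cover ordinary decoding at one destination, and also joint decoding behind several destinations with finite backhaul.

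\begin{definition}
The \emph{capacity region} $\mathcal A$ is the closure of the set of vectors $\bs a=(a_s)$ for which there are codes with $T\to\infty$, message sizes $\lceil e^{Ta_s}\rceil$, and error probability tending to zero.
\end{definition}

\subsection{Wired Networks and Stability Region}

Let $R_l(\bs P)=\frac12\log(1+\SINR_l(\bs P))$. The link rates available from power control and time sharing form the compact set
\[
\mathcal C=\text{closure of }\{\E\,\bs R(\bs P):\ \bs P\ge\bs0\text{ random},\ \E\bs P\in\Pi\}.
\]
Gaussian codebooks and single-user decoding achieve these rates on~\eqref{eq:channel}. Indeed, by Jensen's inequality, the fluctuation of the $\xi_{lk}^2$ only increases the mutual information.

\begin{definition}
In the \emph{wired network} with capacities $\bs c$ and coordinator rate $c_0$, a coordinator who knows all messages first makes a public announcement. The nodes then exchange strings over noiseless links in finitely many rounds. Each message is estimated from the announcement and what its destinations know. A vector $\bs a$ is \emph{achievable} if, for every $\zeta>0$ and arbitrarily large $n$, messages of at least $n(a_s-\zeta)$ nats can be delivered with error probability at most $\zeta$, using at most $n(c_l+\zeta)$ nats on link $l$ and $n(c_0+\zeta)$ nats in the announcement.
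\end{definition}

We say there is \emph{one traffic type} if all sessions have the same destination set, the gateways, and every other node $i$ has one session, of rate $a_i\geq 0$. The \emph{stability region} $\Lambda$ then consists of the vectors $\bs a$ that can be routed as a flow to the gateways within some $\bs c\in\mathcal C$. Its interior points are stabilized by the MDB policy~\cite{TE92,NMR05}, with a sufficiently large peak power and with the average power constraints enforced by virtual queues~\cite{Nee06}.

\section{Optimality of Maximum Differential Backlog Control\\ Among All Codes}\label{sec:main}

\subsection{Separation for General Traffic}

Throughout, $C$ denotes constants that depend only on $\Delta,G,\Gamma$ and $\beta$. In particular, they do not depend on the size or topology of the network.

\begin{theorem}\label{thm:separation}
Consider the channel~\eqref{eq:channel} under~\eqref{eq:bounds}, with any set of sessions. For every $\bs a\in\mathcal A$ there is $\bs c\in\mathcal C$ such that $\bs a$ is achievable in the wired network with capacities $\bs c$ and coordinator rate $\kappa L$, where
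\[
\kappa=C\delta^{1/20}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\subsection{Capacity Region for One Traffic Type}

\begin{theorem}\label{thm:capacity}
Under the assumptions of Theorem~\ref{thm:separation}, suppose there is one traffic type. Then $\Lambda\subseteq\mathcal A$, and for every $\bs a\in\mathcal A$ there is $\bs a'\in\Lambda$ with
\[
\bs a'\le\bs a,\qquad \sum_i(a_i-a_i')\le\kappa L .
\]
\end{theorem}

\textit{Proof:} Decoding and forwarding along the paths of a flow gives the inclusion. Each gateway reports the data delivered to it, whose rate is at most $\frac\Delta2\log(1+G)<\beta$.

Let $\bs a\in\mathcal A$, and take $\bs c$ from Theorem~\ref{thm:separation}. Let $\mathcal S$ be a set of nodes containing no gateway. In the wired network, the estimates are determined by the messages originating outside $\mathcal S$, the announcement, and the strings on links leaving $\mathcal S$. By Fano's inequality,
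\[
\sum_{i\in\mathcal S}a_i\le\sum_{l\text{ leaving }\mathcal S}c_l+\kappa L .
\]
Join a new source to each non-gateway node $i$ by an arc of capacity $a_i$, and merge the gateways into a sink. Every cut now has capacity at least $\sum_ia_i-\kappa L$. The values of a maximum flow on the new arcs give $\bs a'$. \qed

\subsection{Distributed Control at High SINR}

The distributed algorithms of~\cite{XY06} use the rates $\frac12\log\SINR_l(\bs P)$, which are concave in $\log\bs P$. Let $\Lambda_{\rm h}$ be the set of vectors that can be routed within these rates for a single $\bs P\in\Pi$ with all $\SINR_l(\bs P)\ge1$. The iterative policy of~\cite{XY06} is shown there to be throughput optimal for this rate model, under the idealization that its iterations converge within a slot.

\begin{theorem}\label{thm:high}
In the setting of Theorem~\ref{thm:capacity}, suppose $g_l^2\ge G_0>\Delta(1+\Gamma)$ for all $l$. Put
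\[
\alpha=\frac{(\Gamma+\Delta)(1+\Gamma)}{2G_0},\qquad
r_0=\frac12\log\frac{G_0}{\Delta(1+\Gamma)},\qquad
\vartheta=\frac{\alpha}{\alpha+r_0}.
\]
Then $(1-\vartheta)\Lambda\subseteq\Lambda_{\rm h}\subseteq\Lambda$. Hence every $\bs a\in\mathcal A$ dominates a point of $\Lambda_{\rm h}$ with total rate at least $(1-\vartheta)(\sum_ia_i-\kappa L)$.
\end{theorem}

\textit{Proof:} The second inclusion is immediate. For the first, since $\Lambda_{\rm h}$ is compact, it suffices to consider $\bs c=\E\bs R(\bs P)$ with $\E\bs P\in\Pi$. Write $I_l(\bs P)=1+\sum_kf_{lk}P_k$ and $p_l=P_l+I_l(\bs P)/g_l^2$. Then
\[
1+\SINR_l(\bs P)=\SINR_l(\bs p)\frac{I_l(\bs p)}{I_l(\bs P)},\qquad
\E\frac{I_l(\bs p)}{I_l(\bs P)}\le1+\frac{\Gamma(1+\Gamma)}{G_0}.
\]
Let $\bar p_l=\exp\E\log p_l$. By concavity, $\E\log\SINR_l(\bs p)\le\log\SINR_l(\bar{\bs p})$. The vector $\bs P'=\bar{\bs p}/(1+\Delta(1+\Gamma)/G_0)$ lies in $\Pi$, and this rescaling lowers each SINR by at most the same factor. Therefore
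\begin{equation}\label{eq:high}
c_l\le\tfrac12\log\SINR_l(\bs P')+\alpha .
\end{equation}
With all powers equal to $1/\Delta$, every rate is at least $r_0$. The powers $(P_l')^{1-\vartheta}\Delta^{-\vartheta}$ lie in $\Pi$. By concavity, their rates are at least $(1-\vartheta)(c_l-\alpha)+\vartheta r_0=(1-\vartheta)c_l$. \qed

\section{Decoupling of Interfering Links}\label{sec:proof}

We compare a run of a code with a run of the same encoders on a network of independent links. The divergence between the two is of order $LT$, because the true noise depends on the coefficients $\xi$. We will show that almost all of this divergence disappears when the coefficients are left out of the record.

\subsection{Effective Powers}

Fix a code of length $T$, and put
\[
\varepsilon=\delta^{1/19},\qquad\lambda=\log(1/\varepsilon).
\]
We may assume $\varepsilon\le1/2$. Otherwise a large $C$ lets the coordinator announce all the messages, whose total rate is at most $\beta|\mathcal N|\le2\beta L$. We write $\av$ for the average over the $LT$ pairs $(l,t)$, and omit indices where no confusion arises.

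Let $\hat X_k(t)$ be $X_k(t)$ rounded toward zero to a multiple of $\varepsilon$. Call this symbol \emph{large} if $|\hat X_k(t)|>1/\varepsilon$. Independently of the run, draw $p$ uniformly from $[0,\varepsilon^2]$, and put each pair $(k,t)$ in a set $\mathcal R$ independently with probability $p$. Let $\Theta$ consist of $p$, $\mathcal R$, the rounded symbols indexed by $\mathcal R$, and the positions and values of the large symbols. The encoders do not see $\Theta$. Let $\PP$ be the joint law of the run and $\Theta$. Unless stated otherwise, expectations and information measures refer to $\PP$.

For each $t$, define
\begin{gather*}
\mu_k=\E[\hat X_k\mid\Theta],\qquad U_k=\hat X_k-\mu_k,\qquad P_k=\E[U_k^2\mid\Theta],\\
u_l=\big(\sqrt{f_{lk}}\,U_k\big)_k,\qquad \rho_l^2=1+\|u_l\|^2,\qquad
\sigma_l^2=\E[\rho_l^2\mid\Theta]=1+\sum_kf_{lk}P_k .
\end{gather*}
We call $P_k$ the \emph{effective power}. Since $\E P_k(t)\le\E X_k(t)^2$, the numbers
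\begin{equation}\label{eq:c}
c_l(t)=\E R_l(\bs P(t)),\qquad c_l=\frac1T\sum_tc_l(t)
\end{equation}
define a vector $\bs c\in\mathcal C$. Removing the predictable part of each output gives
\begin{equation}\label{eq:tilde}
\tilde Y_l=Y_l-g_l\mu_l-\sum_k\sqrt{f_{lk}}\,\xi_{lk}\mu_k,\qquad
N_l=\tilde Y_l-g_lU_l=\langle\xi_l,u_l\rangle+\hat Z_l .
\end{equation}
Here $\hat Z_l$ is $Z_l$ plus the effect of rounding. As $\xi(t)$, $Z(t)$ and $X(t)$ are independent,
\begin{equation}\label{eq:round}
\E\hat Z_l^2-1=\E(\hat Z_l-Z_l)^2\le\varepsilon^2(G+\Gamma).
\end{equation}
Let $\mathcal F_t$ be generated by $\Theta$, the messages, and the coefficients and noises before time $t$. The variables $U_k(t)$ and $\rho_l(t)$ are $\mathcal F_t$-measurable.

\begin{lemma}\label{lem:pin}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\sum_tH(\hat X_k(t))\le C\lambda T$ for each $k$, and $I(\hat X;\Theta)\le C\varepsilon^2\lambda LT$.
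\item[(b)] $\av\E(\rho^2-\sigma^2)^2\le C\varepsilon^{9/2}\lambda^{1/2}$.
\item[(c)] Let $u^{(1)},u^{(2)}$ be conditionally independent copies of $u_l(t)$ given $(V_i,\Theta)$, where $i$ is the receiver of $l$. Then $\omega^2=\E\langle u^{(1)},u^{(2)}\rangle^2$ satisfies $\av\omega^2\le C\varepsilon^{13}\lambda$.
\item[(d)] One can write $N_l(t)/\rho_l(t)=z_l(t)+e_l(t)$, where $z_l(t)$ is standard Gaussian and independent of $\mathcal F_t$, and $\av\E e^2\le C\varepsilon^2\lambda$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pin}. Part (c) says that, even at the end of the block, a receiver cannot identify the direction of the signals that interfered with it.

\subsection{Reference Networks}

Let $\phi_v$ be the centered Gaussian density with variance, or covariance matrix, $v$. For each $(l,t)$, define
\[
q^0(y)=\sum_{j\ge1}(1-\varepsilon)\varepsilon^{j-1}\phi_{\sigma_l^2+j\varepsilon}(y-g_lU_l),\qquad
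q^1(y)=\sum_{j\ge1}(1-\varepsilon)\varepsilon^{j-1}\phi_{\sigma_l^2+j\varepsilon+g_l^2P_l}(y).
\]
Given $\Theta$, the density $q^0$ describes a point-to-point channel with nearly Gaussian noise. The density $q^1$ describes a disconnected link.

\begin{lemma}\label{lem:ratio}
There are numbers $d_l(t)\ge0$ with $\av d\le C\varepsilon\sqrt\lambda$ such that, for each $(l,t)$,
\[
\E\log\frac{\phi_{\rho^2}(N)}{q^0(\tilde Y)}\le d_l(t),\qquad
\E\log\frac{\phi_{\rho^2}(N)}{q^1(\tilde Y)}\le c_l(t)+d_l(t).
\]
\end{lemma}

The proof is in Appendix~\ref{app:ratio}.

For a set $F$ of pairs $(l,t)$, let $q^F$ be $q^1$ on $F$ and $q^0$ elsewhere. Define a law $\QQ^F$ as follows. Draw $\Theta$, $W$ and $\xi$ independently from their marginals under $\PP$. Run the original encoders, but at each time draw the $\tilde Y_l(t)$ independently from $q^F$, and recover $Y_l(t)$ from~\eqref{eq:tilde}. The quantities $\mu,P,\sigma$ remain the same functions of $\Theta$ as before.

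Given $(\xi,\Theta)$, the map $Y\mapsto\tilde Y$ is a translation. Also, $\Theta$ depends on the true run only through $\hat X$. Comparing densities therefore gives
\begin{equation}\label{eq:full}
D(\PP\|\QQ^F)=I(\hat X;\Theta)+J+\sum_{l,t}\E\log\frac{\phi_{\rho^2}(N)}{q^F(\tilde Y)},
\qquad
J=\sum_{l,t}\E\log\frac{\phi_1(Z)}{\phi_{\rho^2}(N)} .
\end{equation}
All the logarithms are integrable. Moreover, $J=\frac12\sum\E[\log\rho^2+N^2/\rho^2-1]\le CLT$ by Lemma~\ref{lem:pin}(d) and $\av\E\rho^2\le1+\Gamma$. Since $c_l\le\frac12\log(1+G)$, Lemmas~\ref{lem:pin} and~\ref{lem:ratio} give
\begin{equation}\label{eq:crude}
D(\PP\|\QQ^F)\le CLT\qquad\text{for every }F.
\end{equation}

The \emph{transcript} is $\T=(W,\Theta,\tilde Y,\hat X,M)$. It omits the coefficients. Its local part $\T_i$ consists of $W^i$, $\Theta$, the values $\tilde Y$ on $\mathcal I(i)$, the values $\hat X$ on $\mathcal O(i)$, and $M_i$. By~\eqref{eq:tilde}, the pairs $(\xi^i,\T_i)$ and $(V_i,\Theta)$ determine each other.

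Once $W^i$, $\Theta$ and the incoming $\tilde Y$ are fixed, the rounded symbols and the report of node $i$ form a countably valued function of $\xi^i$ alone. Let $A_i$ be the set of $\xi^i$ on which this function takes the value recorded in $\T_i$. Write $\gamma$ for standard Gaussian measure, and put $\gamma_i=\gamma(\,\cdot\mid A_i)$.

Under $\QQ^F$, the density of $(W,\Theta,\xi,\tilde Y)$ with respect to $\PP_W\otimes\PP_\Theta\otimes\gamma\otimes\text{Lebesgue}$ is $\prod q^F(\tilde Y)$. This is a function of $\T$. Hence the conditional law of $\xi$ given $\T$ under $\QQ^F$ is $\bigotimes_i\gamma_i$. The chain rule and the superadditivity of divergence from a product measure yield
\begin{equation}\label{eq:chain}
D(\PP_\T\|\QQ^F_\T)\le D(\PP\|\QQ^F)-\sum_i\Psi_i,\qquad
\Psi_i=\E\,D(\PP_{\xi^i\mid\T}\|\gamma_i).
\end{equation}

\subsection{Resampling Analysis}

We now show that the terms $\Psi_i$ cancel the large term $J$ in~\eqref{eq:full}.

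\begin{lemma}\label{lem:replica}
$\sum_i\Psi_i\ge J-C\varepsilon^2\lambda LT$.
\end{lemma}

\textit{Proof:} We first bound the cost of conditioning on the sets $A_i$. The law $\PP_{\xi^i\mid\T}$ is supported on $A_i$, so
\begin{align}
\sum_i\E\log\frac1{\gamma(A_i)}
&\le\sum_i\E\,D(\PP_{\xi^i\mid\T}\|\gamma)\le I(\xi;\T)\nonumber\\
&\le H(\hat X,M)+I(\xi;W,\Theta,\tilde Y)\le C\lambda LT .\label{eq:cells}
\end{align}
In the last step, the entropy is bounded by Lemma~\ref{lem:pin}(a) and the size of the reports. The mutual information is bounded by~\eqref{eq:crude}, because $\xi$ is independent of $(W,\Theta,\tilde Y)$ under $\QQ^F$ when $F$ contains every pair.

Fix a node $i$, and let $r=\lceil\varepsilon^{-2}\rceil$. Given $(\xi^i,\T_i)$, draw $\T^{(1)},\dots,\T^{(r)}$ independently from the conditional law of $\T$. These transcripts share the local part $\T_i$, and each pair $(\xi^i,\T^{(b)})$ has the law of $(\xi^i,\T)$. The measure $\gamma_i$ depends only on $\T_i$. By conditional independence,
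\begin{align}
\E\,D(\PP_{\xi^i\mid\T^{(1)},\dots,\T^{(r)}}\|\gamma_i)
&=\E\,D(\PP_{\xi^i\mid\T_i}\|\gamma_i)+I(\xi^i;\T^{(1)},\dots,\T^{(r)}\mid\T_i)\nonumber\\
&\le\E\,D(\PP_{\xi^i\mid\T_i}\|\gamma_i)+r\,I(\xi^i;\T\mid\T_i)\le r\Psi_i .\label{eq:replicas}
\end{align}

For $l\in\mathcal I(i)$ and each $t$, the transcript $\T^{(b)}$ determines values $u^{(b)},\rho^{(b)},N^{(b)}$. Let $\bs N=(N^{(b)})_{b\le r}$, and let $\Sigma$ be the identity plus the Gram matrix of $u^{(1)},\dots,u^{(r)}$. Set
\[
\Phi(\xi^i)=\sum_{l\in\mathcal I(i),\,t}\Big[\sum_{b=1}^r\log\phi_1\big(N^{(b)}-\langle\xi_l,u^{(b)}\rangle\big)-\log\phi_\Sigma(\bs N)\Big].
\]
Integrating $\prod_b\phi_1(N^{(b)}-\langle\xi_l,u^{(b)}\rangle)$ over a standard Gaussian $\xi_l$ gives $\phi_\Sigma(\bs N)$. Thus $\int e^\Phi d\gamma=1$ for fixed transcripts, and so $\int e^\Phi d\gamma_i\le1/\gamma(A_i)$. The variational inequality $D(\pi\|\pi')\ge\int\Phi\,d\pi-\log\int e^\Phi d\pi'$ and~\eqref{eq:replicas} now give
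\begin{equation}\label{eq:dv}
r\Psi_i\ge\E\Phi-\E\log\frac1{\gamma(A_i)} .
\end{equation}

By~\eqref{eq:tilde}, the pair $(l,t)$ contributes to $\E\Phi$ the amount
\begin{equation}\label{eq:term}
r\,\E\log\frac{\phi_1(\hat Z)}{\phi_{\rho^2}(N)}-\E\log\frac{\phi_\Sigma(\bs N)}{\phi_{\Sigma_0}(\bs N)},
\end{equation}
where $\Sigma_0$ is the diagonal part of $\Sigma$. Let $\chi$ be the Frobenius norm of $\Sigma-\Sigma_0$. Then $\E\chi^2\le r^2\omega^2$, with $\omega$ as in Lemma~\ref{lem:pin}(c). Since $\log\det$ is concave and $\Sigma\succeq I$,
\[
\log\det\Sigma_0-\log\det\Sigma\le\operatorname{tr}\big(\Sigma^{-1}(\Sigma_0-\Sigma)\big)\le\sqrt r\,\chi .
\]
Since $\Sigma_0\succeq I$, each eigenvalue $x$ of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ lies in $(0,1+\chi]$, and so satisfies $1-1/x\le\min(1,\chi)$. Consequently
\[
\log\frac{\phi_\Sigma(\bs N)}{\phi_{\Sigma_0}(\bs N)}
\le\frac{\sqrt r}2\chi+\frac12\min(1,\chi)\sum_b\Big(\frac{N^{(b)}}{\rho^{(b)}}\Big)^2 .
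\]
Each $N^{(b)}/\rho^{(b)}$ has the law of $z+e$ in Lemma~\ref{lem:pin}(d), and can be written in that form on an extended space. Using $(z+e)^2\le2z^2+2e^2$, $\E z^4=3$ and the Cauchy--Schwarz inequality, we obtain
\[
\E\log\frac{\phi_\Sigma(\bs N)}{\phi_{\Sigma_0}(\bs N)}\le r\big(\E e^2+3r\omega\big).
\]
By~\eqref{eq:round}, replacing $\hat Z$ by $Z$ changes~\eqref{eq:term} by at most $Cr\varepsilon^2$. Sum~\eqref{eq:dv} over the nodes, divide by $r$, and use~\eqref{eq:cells}. This gives
\[
\sum_i\Psi_i\ge J-CLT\Big(\varepsilon^2+\av\E e^2+r\av\omega+\frac\lambda r\Big).
\]
Each term in parentheses is at most $C\varepsilon^2\lambda$ by Lemma~\ref{lem:pin}. \qed

We have $\varepsilon\sqrt\lambda\le C\delta^{1/20}$. Thus~\eqref{eq:full}, \eqref{eq:chain} and the three lemmas imply, with $\kappa=C\delta^{1/20}$,
\[
D(\PP_\T\|\QQ^F_\T)\le\sum_{(l,t)\in F}c_l(t)+\kappa LT\qquad\text{for every }F .
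\]
Let $\imath_l(t)=\log\big(q^0(\tilde Y_l(t))/q^1(\tilde Y_l(t))\big)$. This is a function of $\T$, so the left side equals $D(\PP_\T\|\QQ^\emptyset_\T)+\sum_F\E\,\imath_l(t)$. Choosing $F$ to be the set on which $\E\,\imath_l(t)>c_l(t)$ yields
\begin{equation}\label{eq:key}
D(\PP_\T\|\QQ^\emptyset_\T)+\sum_{l,t}\big(\E\,\imath_l(t)-c_l(t)\big)^+\le\kappa LT .
\end{equation}

\subsection{Emulation over Wires}

\textit{Proof of Theorem~\ref{thm:separation}:} Take a code of length $T$ with message sizes $\lceil e^{Ta_s}\rceil$ and error probability $p_{\rm e}$. We run $B$ copies of it in parallel over wires, using a public random \emph{seed}.

For each copy, the seed contains independent samples of $\Theta$ and $\xi$, and a uniform shift that is added to each message modulo its size. For each $(l,t)$, it contains a list of $\nu=\lceil e^{Bc_l(t)}\rceil$ independent vectors drawn from $\bs q^1$, the product of the densities $q^1$ of the $B$ copies. Define $\bs q^0$ in the same way, and let $w=\bs q^0/\bs q^1$.

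In round $t$, the transmitter of $l$ computes its $B$ symbols with the original encoder. It can then evaluate $w$. It selects a list entry $\bs y$ with probability proportional to $w(\bs y)$, using randomness from the seed, and sends the index. The receiver takes this entry as its $B$ values of $\tilde Y_l(t)$, and recovers $Y_l(t)$ from~\eqref{eq:tilde}. In total, link $l$ carries at most $BTc_l+T\log2$ nats.

Each list entry has mean weight one. By Jensen's inequality, the selected entry has conditional density at least
\[
\nu\,\bs q^1(\bs y)\frac{w(\bs y)}{w(\bs y)+\nu-1}\ge\frac{\bs q^0(\bs y)}{1+w(\bs y)/\nu}.
\]
The law of the $B$ emulated transcripts thus has density at least $\prod_{l,t}(1+w/\nu)^{-1}$ with respect to $(\QQ_\T^\emptyset)^{\otimes B}$.

Let $\mathcal G$ be the event that at most $B(p_{\rm e}+1/T)$ copies contain a decoding error. Its probability $\pi$ in the emulation satisfies
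\[
\pi\ge\E_{\PP_\T^{\otimes B}}\Big[\mathbf 1_{\mathcal G}\prod_{\text{copies}}\Big(\frac{d\PP_\T}{d\QQ^\emptyset_\T}\Big)^{-1}\prod_{l,t}\Big(1+\frac w\nu\Big)^{-1}\Big].
\]
Apply the law of large numbers under $\PP_\T^{\otimes B}$ as $B\to\infty$. The probability of $\mathcal G$ tends to one. The logarithm of the two products, divided by $-B$, converges in probability to the left side of~\eqref{eq:key}. Hence $\pi\ge\exp(-B\kappa LT-o(B))$. Because of the shifts, $\pi$ is the same for every value of the actual messages.

Draw $\lceil B/\pi\rceil$ independent seeds. With probability at least $1-e^{-B}$, one of them produces $\mathcal G$. We may therefore fix a list of seeds for which this holds for all but a fraction $e^{-B}$ of the messages. The coordinator finds a successful seed by simulation. It announces the index of that seed, the set of erroneous copies, and their correct messages. The length of the announcement is at most
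\[
B\kappa LT+o(B)+B\log2+B\Big(p_{\rm e}+\frac1T\Big)\sum_s\log\lceil e^{Ta_s}\rceil .
\]
Divide by $n=BT$ and let $B\to\infty$. Then let $T\to\infty$ and $p_{\rm e}\to0$ along a subsequence of codes for which the vectors~\eqref{eq:c} converge in $\mathcal C$. This proves the theorem for every $\bs a$ attained by a sequence of codes. Compactness of $\mathcal C$ extends it to the closure $\mathcal A$. \qed

\section{Examples}\label{sec:examples}

Consider $L$ disjoint links whose receivers are the gateways, with $g_l=g>4$ and $f_{lk}=1/L$ for $k\ne l$. Here $\Delta=\Gamma=1$ and $\delta=1/L$. By symmetry and concavity in $\log\bs P$, the sum $\sum_l\log\SINR_l(\bs P)$ is maximized at equal powers, and hence at full power. Theorem~\ref{thm:capacity} and~\eqref{eq:high} bound the sum capacity by
\[
L\big(\log g-\tfrac12\log2+2/g^2+o(1)\big)\qquad\text{as }L\to\infty .
\]
Now suppose a single receiver saw all outputs and all coefficients. The matrix of cross terms has norm at most $3$ with probability tending to one, so this receiver would achieve a sum rate of at least $(1-o(1))L\log(g-3)$. The cut-set bound pools the gateways and cannot exclude that rate. For $g=100$ and large $L$, it overestimates the capacity by more than $0.3$ nats per link. The example also shows that Theorem~\ref{thm:capacity} fails if reports are unlimited.

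The restriction to one traffic type in Theorem~\ref{thm:capacity} is also needed. Take $f_{lk}=0$, $g_l^2=G$, and many disjoint copies of the butterfly network~\cite{ACLY00} with two crossing unicast sessions. Routing delivers at most $\frac12\log(1+G)$ per copy. Network coding delivers $\log(1+G/2)$, which is larger. For this reason, Theorem~\ref{thm:separation} allows coding over the wires.

\section{Conclusion}

We have compared layered control with arbitrary codes on despread CDMA networks that have many weak interferers and locally known, rapidly varying cross coefficients. In these networks, the gains from physical-layer cooperation can be reproduced by a coordinator whose rate per link vanishes. For one traffic type, the MDB stability region is therefore the Shannon capacity region up to a vanishing rate per link. We have not shown that the coordinator can be removed for general traffic, which is a form of the edge removal problem~\cite{KK19}. The best exponent of $\delta$, and the case of globally known coefficients, also remain open.

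\appendix

\subsection{Proof of Lemma~\ref{lem:pin}}\label{app:pin}

\emph{Part (a).} The entropy of a discrete variable is at most the mean of $\log(1/\text{weight})$, for any weights with sum at most one. Apply this to the integer $x=\hat X_k(t)/\varepsilon$, with weight $1/2$ at zero and $1/(8x^2)$ elsewhere. We get
\[
H(\hat X_k(t))\le\log8+\E\log\big(1+X_k(t)^2/\varepsilon^2\big).
\]
Jensen's inequality and the power constraint give the first claim.

For the variable $x\mathbf 1\{x^2>\varepsilon^{-4}\}$, which records a large symbol, use weight $1-\varepsilon^2$ at zero and $\varepsilon^2/(4x^2)$ elsewhere. The function $y\mapsto y^{-1}\log(4y/\varepsilon^2)$ decreases on $y\ge\varepsilon^{-4}$. So this entropy is at most $2\varepsilon^2+\varepsilon^2\log(4\varepsilon^{-6})\E X_k(t)^2$. Given $(p,\mathcal R)$, the symbols indexed by $\mathcal R$ have entropy at most $\varepsilon^2\sum_{k,t}H(\hat X_k(t))$. Summing proves the second claim.

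\emph{A pinning inequality.} Let $V$ be any function of the run with $I(V;\hat X)<\infty$. For a set $S$ of pairs, let $\psi(S)$ be the mutual information between $V$ and $\hat X_S$, given the positions and values of the large symbols. Then $\psi$ is increasing and $0\le\psi\le I(V;\hat X)$. For fixed $p$,
\[
\frac d{dp}\E\psi(\mathcal R)=\sum_{k,t}\E\big[\psi(\mathcal R\cup\{(k,t)\})-\psi(\mathcal R\setminus\{(k,t)\})\big]
\ge\sum_{k,t}\E\big[\psi(\mathcal R\cup\{(k,t)\})-\psi(\mathcal R)\big].
\]
Averaging over $p\in[0,\varepsilon^2]$ gives
\[
\sum_{k,t}I(V;\hat X_k(t)\mid\Theta)\le\varepsilon^{-2}I(V;\hat X).
\]
Given $\Theta$, each symbol is either known or lies in $[-1/\varepsilon,1/\varepsilon]$. Thus $U_k$ ranges over an interval of length $2/\varepsilon$, and $0\le U_k^2\le4/\varepsilon^2$. Pinsker's inequality now yields
\begin{align}
\sum_{k,t}\E\big(\E[U_k\mid V,\Theta]\big)^2&\le2\varepsilon^{-4}I(V;\hat X),\label{eq:pin1}\\
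\sum_{k,t}\E\big(\E[U_k^2\mid V,\Theta]-P_k\big)^2&\le8\varepsilon^{-6}I(V;\hat X).\label{eq:pin2}
\end{align}

\emph{Part (b).} Let $\hat X_m^T$ be the whole sequence of rounded symbols on link $m$, and put $\eta_{mk}=\E[U_k^2\mid\hat X_m^T,\Theta]-P_k$. Since $U_m$ is determined by $(\hat X_m^T,\Theta)$,
\[
\E(\rho_l^2-\sigma_l^2)^2=\sum_{m,k}f_{lm}f_{lk}\E\big[(U_m^2-P_m)\eta_{mk}\big]
\le4\varepsilon^{-2}\sum_mf_{lm}\sum_kf_{lk}\E|\eta_{mk}| .
\]
By~\eqref{eq:pin2} and part (a), $\sum_{k,t}\E\eta_{mk}^2\le C\varepsilon^{-6}\lambda T$. Also $\sum_kf_{lk}^2\le\delta\Gamma$. By the Cauchy--Schwarz inequality, the time average of the right side is at most $C\varepsilon^{-5}\sqrt{\delta\lambda}=C\varepsilon^{9/2}\lambda^{1/2}$.

\emph{Part (c).} We first bound the information between $V_i$ and the collection $V_{-i}$ of all other views. Modify~\eqref{eq:channel} by setting $Y_l=Z_l$ on the links incident to $i$, and by deleting the terms with $k\in\mathcal O(i)$ on all other links. In the modified network, $V_i$ and $V_{-i}$ are independent. So $I(V_i;V_{-i})$ is at most the divergence of the true run from the modified run. By the chain rule, that divergence is half the sum of the mean squares of the deleted signals. Hence, by~\eqref{eq:bounds},
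\[
I(V_i;V_{-i})\le T\big(\Delta(G+\Gamma)+\Gamma/2\big).
\]
The symbols sent by other nodes are functions of $V_{-i}$. Therefore, for $V=(V_i,\hat X_m^T)$,
\[
I(V;\hat X)\le I(V_i;V_{-i})+\sum_{k\in\mathcal O(i)}H(\hat X_k^T)+H(\hat X_m^T)\le C\lambda T .
\]
By conditional independence of the two copies, the tower property and Jensen's inequality,
\begin{align*}
\omega^2&=\sum_{m,k}f_{lm}f_{lk}\,\E\big(\E[U_mU_k\mid V_i,\Theta]\big)^2\\
&\le4\varepsilon^{-2}\delta\sum_mf_{lm}\sum_k\E\big(\E[U_k\mid V_i,\hat X_m^T,\Theta]\big)^2 .
\end{align*}
By~\eqref{eq:pin1}, the time average is at most $C\delta\varepsilon^{-6}\lambda=C\varepsilon^{13}\lambda$.

\emph{Part (d).} The vector $(\xi(t),Z(t))$ is standard Gaussian and independent of the messages and the past. The chain rule gives
\[
\sum_t\E\,D\big(\PP_{\xi(t),Z(t)\mid\mathcal F_t}\big\|\gamma\big)=I(\xi,Z;\Theta\mid W)\le I(\hat X;\Theta).
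\]
For fixed $u_l$, the variables $z_l^\circ=(\langle\xi_l,u_l\rangle+Z_l)/\rho_l$ are independent standard Gaussians under $\gamma$. By data processing and superadditivity,
\[
\sum_{l,t}\E\,D\big(\PP_{z_l^\circ(t)\mid\mathcal F_t}\big\|\gamma\big)\le I(\hat X;\Theta).
\]
Talagrand's inequality~\cite{Tal96} states that the monotone coupling of a law $\pi$ on $\mathbb R$ with the standard Gaussian has mean squared difference at most $2D(\pi\|\gamma)$. Apply it conditionally on $\mathcal F_t$. We obtain standard Gaussians $z_l(t)$, each independent of its $\mathcal F_t$, with $\sum_{l,t}\E(z^\circ-z)^2\le2I(\hat X;\Theta)$. Finally, $N/\rho=z^\circ+(\hat Z-Z)/\rho$ and $\rho\ge1$. The claim follows from~\eqref{eq:round} and part (a). \qed

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

Fix $(l,t)$ and let $\tau=|\rho^2-\sigma^2|$. Let $j$ be the least positive integer for which $v=\sigma^2+j\varepsilon$ is at least $\rho^2$. Then $j-1\le\tau/\varepsilon$ and $v-\rho^2\le\varepsilon+\tau$. Since $\rho\ge1$,
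\[
-\log\big((1-\varepsilon)\varepsilon^{j-1}\big)+\frac12\log\frac v{\rho^2}
\le d^\circ,\qquad d^\circ=3\varepsilon+\Big(1+\frac\lambda\varepsilon\Big)\tau .
\]
We keep only the $j$th term of each mixture. As $v\ge\rho^2$, this gives $\log(\phi_{\rho^2}(N)/q^0(\tilde Y))\le d^\circ$.

For $q^1$, put $x=gU/\sqrt{v+g^2P}$ and $y=\rho/\sqrt{v+g^2P}\le1$. With $N/\rho=z+e$ as in Lemma~\ref{lem:pin}(d), and using $v\ge\sigma^2$,
\[
\log\frac{\phi_{\rho^2}(N)}{q^1(\tilde Y)}
\le d^\circ+\frac12\log\Big(1+\frac{g^2P}{\sigma^2}\Big)
+\frac12\Big[\big(x+y(z+e)\big)^2-(z+e)^2\Big].
\]
The second term on the right has mean $c_l(t)$. Both $x$ and $y$ are $\mathcal F_t$-measurable, so
\[
\E(x+yz)^2=\E(x^2+y^2)\le\E\frac{g^2U^2+\rho^2}{g^2P+\sigma^2}=1,
\]
where the last equality follows by conditioning on $\Theta$. Let $\bar e=(\E e^2)^{1/2}$. Then $\E(x+y(z+e))^2\le(1+\bar e)^2$ and $\E(z+e)^2\ge1-2\bar e$. Both inequalities of the lemma therefore hold with
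\[
d_l(t)=\E d^\circ+2\bar e+\bar e^2/2 .
\]
By Lemma~\ref{lem:pin}(b) and (d),
\[
\av d\le C\big(\varepsilon+\varepsilon^{5/4}\lambda^{5/4}+\varepsilon\sqrt\lambda+\varepsilon^2\lambda\big)\le C\varepsilon\sqrt\lambda .
\]
\qed

\end{document}
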